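# The Seam in Periodic Deconvolution with Long-Range Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In periodic deconvolution with fractional Brownian errors, the signal lives on a circle but the noise lives on an interval. We ask whether it matters that the ends of this interval have been glued together, and compare the model with its rotation invariant version. We find the best constants in the comparison of the two noises. The pointwise minimax risks are asymptotically equal at every point except the seam. There they differ by an explicit factor, which can lie on either side of one according to the phase of the convolution kernel. The seam also adds a phase to the rate of convergence of the WaveD estimator with level dependent thresholds. Finally, both Le Cam deficiencies between the models tend to their maximal value, at polynomial rates whose exponents we determine.

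## 1. Introduction

Suppose that a real 1-periodic function $f$ is to be recovered from

$$dY(x)=K*f(x)\,dx+\varepsilon^\alpha\,dB_H(x),\qquad x\in[0,1],\tag{1}$$

where $B_H$ is a standard fractional Brownian motion and $\alpha=2-2H\in(0,1)$. The kernel $K$ is real and known. Its Fourier coefficients $\widetilde K[k]=\int_0^1K(x)e^{-2\pi ikx}dx$ are assumed to be nonzero, with

$$k^\nu\widetilde K[k]\longrightarrow c_Ke^{-i\varphi}\qquad(k\to+\infty)\tag{2}$$

for some $\nu\ge0$, $c_K>0$ and phase $\varphi$. Direct observation, $\widetilde K\equiv1$, is allowed. A periodised Gamma density with shape $\nu$ has $\varphi=\pi\nu/2$.

Minimax rates for indirect data with long memory go back to Wang (1997). Wishart (2013) extended the WaveD estimator of Johnstone et al. (2004) to model (1). Multichannel versions and lower bounds were given by Benhaddou et al. (2014), Kulik et al. (2015) and Benhaddou (2016). These periodic methods work in the Fourier basis, which diagonalises the convolution.

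The noise in (1), however, is not periodic. Its increments on the two sides of an interior point are strongly dependent at every scale. Its increments near $0$ and near $1$ are asymptotically independent (Norros and Saksman, 2009), although they are neighbours on the circle. We call the point $0\equiv1$ the *seam*. For white noise it is an ordinary point, so any effect it has is due to long memory.

The seam is absent from the covariance formula in Section 5.2 of Wishart (2013), which is also the starting point of Kulik et al. (2015). When the sum in that formula runs over the periodised Meyer basis, Parseval's identity makes it diagonal at nonzero integer frequencies. It then describes a rotation invariant noise. We call (1) with such a noise the *periodic model*.

Several facts about the two noises are known. Picard (2011) proved that their Cameron–Martin norms are equivalent and compared their laws. The lowest Fourier coefficients of a long memory series remain correlated in large samples (Hurvich and Beltrao, 1993; Robinson, 1995). Chen et al. (2006) bounded the condition number of the correlation matrix of the discrete Fourier transform by a power of $\log n$. Schmidt-Hieber (2014) obtained an exact sequence model in a nonharmonic basis, and Chigansky and Kleptsyna (2018) found boundary layers in the Karhunen–Loève basis. Neither basis diagonalises periodic convolution. To our knowledge, the effect of the seam on inference about $f$ has not been determined.

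This paper has four contributions.

1. We find the best constants in the comparison of the two noises.
2. We compute the limiting ratio of the pointwise minimax risks, over all estimators, at every point of the circle.
3. We find the exact risk exponent of WaveD with level dependent thresholds. It contains a term due to the seam.
4. We show that the two models are asymptotically as far apart as Le Cam's deficiency allows, and we find the exponents of this convergence.

### 1.1 Outline

Section 2 defines the periodic model, the functional class and the estimator. The results are stated in Section 3 and their constants are evaluated in Section 4. Section 5 contains the proofs.

## 2. Preliminary framework

### 2.1 Fourier coordinates and the periodic model

Throughout,

$$d=\frac{1-\alpha}2,\qquad \kappa=\sin\pi d=\cos\frac{\pi\alpha}2,\qquad m_\pm(t)=1\pm\frac{\kappa}{\cosh\pi t}.$$

Let $e_0^+=1$, and let $e_k^+=\sqrt2\cos2\pi kx$ and $e_k^-=\sqrt2\sin2\pi kx$ for $k\ge1$. Put

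$$w_0=1,\qquad w_k=c_H(2\pi k)^{-2d},\qquad c_H=\Gamma(2H+1)\sin\pi H.$$

For $k\geq1$, $w_k$ is the spectral density of $dB_H$ at frequency $2\pi k$. Observing $Y$ is equivalent to observing

$$X_k^\pm=\varepsilon^{-\alpha}w_k^{-1/2}\int_0^1e_k^\pm\,dY=\theta_k^\pm+\zeta_k^\pm,\qquad \zeta_k^\pm=w_k^{-1/2}\int_0^1e_k^\pm\,dB_H.\tag{3}$$

Let $\Sigma$ be the covariance matrix of $\zeta$. The periodic model is (3) with $\Sigma$ replaced by the identity. Quantities belonging to it carry a superscript $\circ$.

### 2.2 Functional class and estimator

The signal belongs to the Sobolev ball

$$\mathcal W=\Big\{f:\sum_{k\in\mathbb Z}(1\vee|k|)^{2s}|\widetilde f[k]|^2\le L^2\Big\},\qquad s>\tfrac12.$$

We write

$$a=\nu+\frac\alpha2,\qquad b=a+s-\frac12,$$

so that $0<a<b$.

Let $\Psi_{j,k}$ be the periodised Meyer wavelets. The Fourier transform $\widetilde\psi$ of the mother wavelet is continuous, vanishes outside $1/3<|y|<4/3$, and has modulus one at $2/3$. Put

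$$\widehat\beta_{j,k}=\sum_l\frac{\widetilde Y[l]}{\widetilde K[l]}\overline{\widetilde\Psi_{j,k}[l]},\qquad \sigma_j^2=\sum_lw_{|l|}\bigg|\frac{\widetilde\Psi_{j,0}[l]}{\widetilde K[l]}\bigg|^2\asymp2^{j(2a-1)},$$

where $\widetilde Y[l]=\int_0^1e^{-2\pi ilx}dY(x)$. With $\varepsilon=n^{-1/2}$, the variance of $\widehat\beta_{j,k}$ in the periodic model is $n^{-\alpha}\sigma_j^2$.

The estimator $\widehat f_\xi$ keeps the estimated scaling coefficients at a fixed level $j_0$. For $j_0\le j\le j_1$, it keeps $\widehat\beta_{j,k}$ when $|\widehat\beta_{j,k}|\ge\lambda_j$. The tuning follows Wishart (2013):

$$2^{j_1}\asymp(n^\alpha/\log n)^{1/(2a)},\qquad\lambda_j=\xi\sigma_j\sqrt{n^{-\alpha}\log n}.\tag{4}$$

## 3. The effect of the seam

### 3.1 Comparison of the noises

For real $h\in L^2[0,1]$, let

$$V(h)=\operatorname{Var}\int_0^1h\,dB_H,\qquad V^\circ(h)=\sum_{k\in\mathbb Z}w_{|k|}|\widetilde h[k]|^2.$$

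**Theorem 1.** *If $\int_0^1h=0$, then*

$$\frac{V^\circ(h)}{1+\cos(\pi\alpha/2)}\le V(h)\le\frac{V^\circ(h)}{1-\cos(\pi\alpha/2)}.$$

*Both constants are best possible.*

**Remark 1.** Take $h$ constant on each of $n$ equal intervals, and group the terms of $V^\circ(h)$ by their residue modulo $n$. The resulting weights are, up to the common scaling factor, the values at $\omega=2\pi j/n$ of

$$c_H|1-e^{i\omega}|^2\sum_{l\in\mathbb Z}|\omega+2\pi l|^{-1-2H}.$$

This is the spectral density of discrete fractional Gaussian noise. Standardise the $n-1$ discrete Fourier coefficients of that noise at nonzero frequencies by this density. By Theorem 1, their covariance matrix has condition number at most $\cot^2(\pi\alpha/4)$ for every $n$. Step functions are dense, so this is also the limit as $n\to\infty$. For this noise, the logarithmic bound of Chen et al. (2006) can thus be replaced by a sharp constant.

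### 3.2 Pointwise estimation

Fix $1\le p<\infty$ and let

$$r_\varepsilon(x)=\inf_{\widehat T}\sup_{f\in\mathcal W}\big(\mathbb E|\widehat T-f(x)|^p\big)^{1/p},$$

where the infimum is over all estimators in model (1). The corresponding risk $r^\circ_\varepsilon$ depends neither on $x$ nor on the phases of the $\widetilde K[k]$.

**Theorem 2.** *As $\varepsilon\to0$, we have $r_\varepsilon^\circ\sim C\varepsilon^{\alpha(s-1/2)/b}$ for some $C\in(0,\infty)$, and*

$$\left(\frac{r_\varepsilon(x)}{r^\circ_\varepsilon}\right)^2\longrightarrow\begin{cases}1,&0<x<1,\\ Q_+\cos^2\varphi+Q_-\sin^2\varphi,&x=0,\end{cases}$$

*where*

$$Q_\pm=\exp\left\{-\frac1{2b}\int_{\mathbb R}\frac{\sin(\pi a/b)\,\log m_\pm(t)}{\cosh(\pi t/b)-\cos(\pi a/b)}\,dt\right\}.\tag{5}$$

**Remark 2.** The limit is the same for every $p$, and $Q_+<1<Q_-$. For a symmetric kernel, the seam is therefore easier to estimate than any other fixed point. If $\sin^2\varphi$ is close enough to one, it is harder than any other. The proof finds the ratio without evaluating $C$.

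### 3.3 Thresholding

Let $R_{j,k}=\operatorname{Var}(\widehat\beta_{j,k})/(n^{-\alpha}\sigma_j^2)$ in model (1).

**Theorem 3.** *The limit $R=\lim_{j\to\infty}\max_kR_{j,k}$ exists and satisfies $1\le R\le1/(1-\kappa)$. For a fixed kernel and wavelet, $\liminf_{\alpha\to0}\alpha R>0$. For every $\xi>0$,*

$$\sup_{f\in\mathcal W}\mathbb E\|\widehat f_\xi-f\|_2^2=n^{-\rho+o(1)},$$

*where*

$$\rho=\min\left\{\frac{2\alpha s}{2s+2\nu+\alpha},\ \frac{\xi^2}2,\ \frac{\alpha}{2\nu+\alpha}+\frac{\xi^2}{2R}\right\}.\tag{6}$$

*The third term is absent in the periodic model. It is also absent in model (1) if $\lambda_j$ is replaced by $R_{j,k}^{1/2}\lambda_j$.*

**Remark 3.** Take $\xi=c\sqrt\alpha$ with any fixed $c\ge\sqrt2$. In the periodic model this gives the minimax exponent, which is the first term in (6). Now suppose that $\nu>1/2$ and $s>\nu/(2\nu-1)$. For all small $\alpha$, the third term is then strictly the smallest. A bounded number of coefficients per level thus costs a power of $n$ in the *integrated* risk.

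This does not contradict the upper bound of Wishart (2013), in which $\sigma_j$ is specified only up to a constant. It shows that calibrating this constant to the variance away from the seam is unsafe. The corrections $R_{j,k}$ can be computed from Lemma 1 below.

### 3.4 Distance between the models

Let $\mathcal E_\varepsilon$ and $\mathcal E^\circ_\varepsilon$ be the two experiments indexed by $f\in\mathcal W$. The deficiency of $(P_f)$ with respect to $(P_f')$ is

$$\delta=\inf_{\mathcal K}\sup_f\sup_B|\mathcal KP_f(B)-P_f'(B)|\in[0,1],$$

where $\mathcal K$ ranges over Markov kernels.

**Theorem 4.** *As $\varepsilon\to0$,*

$$1-\delta(\mathcal E_\varepsilon,\mathcal E^\circ_\varepsilon)=\varepsilon^{\alpha\chi_-/b+o(1)},\qquad1-\delta(\mathcal E^\circ_\varepsilon,\mathcal E_\varepsilon)=\varepsilon^{\alpha\chi_+/b+o(1)},$$

*where*

$$\chi_\pm=\frac14\max_{0\le y\le d}\left\{\pm y-y^2-(\pm d-d^2)\frac{\sin\pi y}{\sin\pi d}\right\}>0.$$

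**Remark 4.** Both deficiencies tend to one however large $s$ is. This is compatible with the models having the same minimax rates. Indeed $\Sigma$ is bounded and boundedly invertible, so adding independent noise turns either model into the other with the noise level multiplied by a constant.

## 4. Numerical values

The constants (5) simplify for very smooth signals. Put

$$G_c(z)=\Gamma\Big(\frac{1+z+c}2\Big)\Gamma\Big(\frac{1+z-c}2\Big),\qquad 0<c<1.$$

The reflection formula gives $|G_c(it)|^2=2\pi^2/(\cosh\pi t+\cos\pi c)$. Also $\log|G_c/G_{1/2}|$ is bounded and harmonic for $\operatorname{Re}z>0$. As $s\to\infty$, the kernel in (5) tends to the Poisson kernel of this half-plane at $a$. Hence

$$Q_+\to\left(\frac{G_{\alpha/2}(a)}{G_{1/2}(a)}\right)^2,\qquad Q_-\to\left(\frac{G_{1-\alpha/2}(a)}{G_{1/2}(a)}\right)^2.$$

The most strongly dependent case simulated by Wishart (2013) has $\alpha=0.2$ and a Gamma kernel with $\nu=0.7$. The two limits are then about $0.79$ and $1.84$. The minimax squared error at the seam is asymptotically about $1.63$ times its value elsewhere. For the symmetric kernel with coefficients $|\widetilde K[k]|$, the factor is $0.79$.

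For the same $\alpha$, the variance ratio in Theorem 1 ranges from about $0.51$ to $20.4$. The exponents in Theorem 4 are small, $\chi_-\approx0.027$ and $\chi_+\approx0.003$, so the deficiencies approach one slowly. All these values come from the formulas, and no simulation is involved.

## 5. Proofs

The matrix $\Sigma-I$ has small entries at high frequencies, but it is asymptotically invariant under dilations of the frequency axis. The Mellin transform therefore diagonalises it in the limit. We repeatedly use

$$\int_0^\infty\frac{y^c}{1+y^2}\,dy=\frac{\pi}{2\cos(\pi c/2)},\qquad|\operatorname{Re}c|<1.\tag{7}$$

### 5.1 The covariance of the Fourier coefficients

Define

$$\gamma_+(y,x)=\frac{\sqrt{2\kappa}}\pi\,\frac{y^dx^{1-d}}{x^2+y^2},\qquad\gamma_-(y,x)=\frac{\sqrt{2\kappa}}\pi\,\frac{y^{1+d}x^{-d}}{x^2+y^2},$$

and define operators from $\ell^2$ to $L^2(0,\infty)$ by

$$A_\pm u(x)=(1-e^{-2\pi x})^{1/2}\sum_{k\ge1}\gamma_\pm(k,x)u_k.$$

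**Lemma 1.**

*(i) The sequences $\zeta^+$ and $\zeta^-$ are independent, and $(\zeta_k^\pm)_{k\ge1}$ has covariance $\Sigma^\pm=I\mp A_\pm^*A_\pm$.*

*(ii) $\|A_\pm\|^2\le\kappa/(1\pm\kappa)$.*

*(iii) $\Sigma$ is bounded and has a bounded inverse $\Omega$. It differs from $1\oplus\Sigma^+\oplus\Sigma^-$ by an operator of rank at most two.*

**Proof.** (i) Independence follows from the symmetry $x\mapsto1-x$. The covariance kernel of $dB_H$ is

$$H(2H-1)|u|^{-\alpha}=\frac{c_H\kappa}\pi\int_0^\infty e^{-\lambda|u|}\lambda^{-2d}\,d\lambda.\tag{8}$$

For $|u|\le1$,

$$e^{-\lambda|u|}=\sum_{l\in\mathbb Z}e^{-\lambda|u+l|}-\frac{2\cosh\lambda u}{e^\lambda-1}.$$

The periodic sum has eigenfunctions $e_k^\pm$, with eigenvalues $2\lambda/(\lambda^2+4\pi^2k^2)$. Expand $\cosh\lambda(x-y)$ by the addition formula in $x-\frac12$ and $y-\frac12$. Put $t_k^+=\lambda$ and $t_k^-=2\pi k$. The integrals of $e_k^+\cosh\lambda(x-\frac12)$ and $e_k^-\sinh\lambda(x-\frac12)$ over $[0,1]$ are

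$$\pm2\sqrt2\sinh(\lambda/2)\,\frac{t_k^\pm}{\lambda^2+4\pi^2k^2}.$$

Consequently

$$\iint e^{-\lambda|x-y|}e_k^\pm(x)e_l^\pm(y)\,dx\,dy=\frac{2\lambda\,1_{\{k=l\}}}{\lambda^2+4\pi^2k^2}\mp\frac{4(1-e^{-\lambda})t_k^\pm t_l^\pm}{(\lambda^2+4\pi^2k^2)(\lambda^2+4\pi^2l^2)}.$$

Integrate in $\lambda$ as in (8). By (7), the first term gives $w_k1_{\{k=l\}}$. After the substitution $\lambda=2\pi x$, the second gives $\mp(w_kw_l)^{1/2}(A_\pm^*A_\pm)_{kl}$.

(ii) Put $c_\pm=(\kappa/(1\pm\kappa))^{1/2}$. By (7),

$$\int_0^\infty\gamma_\pm(y,x)x^{-1/2}dx=c_\pm y^{-1/2},\qquad\int_0^\infty\gamma_\pm(y,x)y^{-1/2}dy=c_\pm x^{-1/2}.$$

By Schur's test, it suffices to show that replacing the second integral by the sum over $y=1,2,\dots$ does not increase it. For $\gamma_+$ this holds because the integrand decreases in $y$.

For $\gamma_-$, the integrand is a multiple of $y^H/(x^2+y^2)$. The function $y^H$ is a positive multiple of $\int_0^\infty y^2(y^2+z^2)^{-1}z^{H-1}dz$. It is therefore enough to consider $y^2/\{(y^2+x^2)(y^2+z^2)\}$. The partial fraction expansion of $\coth$ gives, for $x\ne z$,

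$$\sum_{k\ge1}\frac{k^2}{(k^2+x^2)(k^2+z^2)}-\int_0^\infty\frac{y^2\,dy}{(y^2+x^2)(y^2+z^2)}=\frac{\pi}{x^2-z^2}\left(\frac{x}{e^{2\pi x}-1}-\frac{z}{e^{2\pi z}-1}\right).$$

This is negative, since $x/(e^{2\pi x}-1)$ decreases.

(iii) Parts (i) and (ii) give

$$\frac{I}{1+\kappa}\le\Sigma^+\le I\le\Sigma^-\le\frac I{1-\kappa}.\tag{9}$$

Let $h_0=\int_0^1h$. Extend $h$ by zero and pair it with a fixed smooth compactly supported function equal to one on $[0,1]$. Parseval's identity and the Cauchy–Schwarz inequality with weight $|\omega|^{-2d}$ give $h_0^2\le CV(h)$. Since $V(1)=1$, the triangle inequality and (9) yield

$$V(h)\asymp h_0^2+V(h-h_0)\asymp V^\circ(h).$$

The rank statement holds because only the row and column of $\zeta_0^+$ have been added. ∎

### 5.2 The scaling limit and proof of Theorem 1

Let $\mathcal A_\pm u(x)=\int_0^\infty\gamma_\pm(y,x)u(y)\,dy$, and let

$$\mathcal Mu(z)=\int_0^\infty u(y)y^{z-1/2}\,dy$$

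be the Mellin transform. It satisfies $\|u\|^2=(2\pi)^{-1}\int|\mathcal Mu(it)|^2dt$. By homogeneity, $\mathcal A_\pm$ multiplies $\mathcal Mu(it)$ by $\mathcal M\gamma_\pm(1,\cdot)(it)$. By (7),

$$|\mathcal M\gamma_\pm(1,\cdot)(it)|^2=\frac\kappa{\cosh\pi t\pm\kappa}.\tag{10}$$

Thus $\Sigma^\pm_\infty=I\mp\mathcal A_\pm^*\mathcal A_\pm$ has multiplier $1/m_\pm(t)$, and its inverse $\Omega^\pm_\infty$ has multiplier $m_\pm(t)$.

We identify a pair $(u^+,u^-)$ with $u^++iu^-$, and set $u_0^-=0$. All inner products of such pairs remain real. The operators $\Sigma_\infty$ and $\Omega_\infty$ act on real and imaginary parts by their $+$ and $-$ components. Translation by $x$ acts on sequences by $(U_xu)_k=e^{2\pi ikx}u_k$.

For $N>0$, the map $J_Nu(y)=\sqrt N\,u_{\lfloor Ny\rfloor}$ is an isometry from $\ell^2$ into $L^2(0,\infty)$. Write $u_N\rightsquigarrow u$ if $J_Nu_N\to u$ in $L^2$ as $N\to\infty$. Every $u$ is such a limit, since $J_N^*u\rightsquigarrow u$.

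**Lemma 2.** *Suppose that $u_N\rightsquigarrow u$.*

*(i) $\Sigma u_N\rightsquigarrow\Sigma_\infty u$ and $\Omega u_N\rightsquigarrow\Omega_\infty u$.*

*(ii) If $N\operatorname{dist}(x_N,\mathbb Z)\to\infty$, then $(\Sigma-I)U_{x_N}u_N$ and $(\Omega-I)U_{x_N}u_N$ tend to zero in norm.*

**Proof.** Each fixed coordinate of $u_N$ tends to zero. The finite rank operator in Lemma 1(iii) is therefore negligible in both parts.

Drop the signs, and let $\Theta_Ng=\sqrt N\,g(N\cdot)$. The operator $\mathcal A_N=\Theta_NAJ_N^*$ has kernel

$$(1-e^{-2\pi Nx})^{1/2}\,\gamma(\lfloor Ny\rfloor/N,x).$$

This kernel is at most $4\gamma(y,x)$ and converges to $\gamma(y,x)$. For compact $E\subset(0,\infty)$, the function $\gamma$ is square integrable on $E\times(0,\infty)$ and on $(0,\infty)\times E$, because $d<1/2$. Hence $\mathcal A_N1_E\to\mathcal A1_E$ and $\mathcal A_N^*1_E\to\mathcal A^*1_E$ in Hilbert–Schmidt norm. The norms $\|\mathcal A_N\|$ are bounded, so

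$$\mathcal A_N\to\mathcal A\quad\text{and}\quad\mathcal A_N^*\to\mathcal A^*\quad\text{strongly}.\tag{11}$$

Since $J_NA^*A=\mathcal A_N^*\mathcal A_NJ_N$, this proves (i) for $\Sigma$. For the inverse, choose $v_N\rightsquigarrow\Omega_\infty u$. Then $\|\Sigma v_N-u_N\|\to0$, and therefore $\|v_N-\Omega u_N\|\to0$.

In (ii), the functions $J_NU_{x_N}u_N$ tend weakly to zero. To see this, approximate $u$ and the test function by step functions. The resulting normalised geometric sums are $O(1/(N\operatorname{dist}(x_N,\mathbb Z)))$. For a large compact $E$, the mass of $J_NU_{x_N}u_N$ outside $E$ is eventually small. On $E$, the operators $\mathcal A_N$ converge in norm to a compact operator. Thus $\mathcal A_NJ_NU_{x_N}u_N\to0$, componentwise, which proves the claim for $\Sigma$. Finally, $\Omega-I=-\Omega(\Sigma-I)$. ∎

**Proof of Theorem 1.** The inequalities are (9). Apply Lemma 2(i) to $u_N=J_N^*u$, with $u$ compactly supported in $(0,\infty)$. It shows that $\langle\Sigma_\infty u,u\rangle/\|u\|^2$ is a limit of ratios $V(h)/V^\circ(h)$ with $\int h=0$. Such $u$ are dense, and the extreme values of the multipliers are $1/m_\pm(0)=1/(1\pm\kappa)$. ∎

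### 5.3 A reduction for linear functionals

The next lemma reduces the ratio of two nonlinear minimax risks to a quadratic problem. It is in the spirit of the renormalisation argument of Donoho and Low (1992).

**Lemma 3.** *Consider a sequence of problems indexed by $N$. In each, one observes coordinates $\theta_j$ in independent standard Gaussian noise, knows that $\sum q_j\theta_j^2\le1$ with $q_j>0$, and estimates $\sum\ell_j\theta_j$. Suppose that for some $c>0$ and $0<\vartheta<1$,*

$$S_N(\tau):=\sum_j\frac{\ell_j^2}{1+\tau q_j}\longrightarrow c\,\tau^{-\vartheta}\qquad\text{for every }\tau>0.$$

*Then the minimax $L^p$ norm $r_N$ of the error tends to $c^{1/2}C_{p,\vartheta}$, where $C_{p,\vartheta}\in(0,\infty)$ depends only on $p$ and $\vartheta$.*

**Proof.** Rescale the functional so that $c=1$. Let $\mu_N$ put mass $\ell_j^2$ at $q_j$. By the continuity theorem for Stieltjes transforms, $\mu_N$ converges vaguely on $(0,\infty)$ to

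$$\mu(dq)=\pi^{-1}\sin(\pi\vartheta)\,q^{\vartheta-1}dq.$$

Fix $\eta\in(0,1)$. Divide $[\eta,1/\eta)$ into finitely many intervals $\Delta_i=[u_i,u_{i+1})$ with $u_{i+1}\le(1+\eta)^2u_i$. Consider the finite dimensional problem of estimating $\sum\mu(\Delta_i)^{1/2}t_i$, where the $t_i$ are observed in independent standard Gaussian noise and $\sum u_it_i^2\le1$. Call its minimax error $r(\eta)$. This is positive and finite. Since the parameter set is bounded, replacing $\mu$ by $\mu_N$ changes it by $o(1)$.

For an upper bound on $r_N$, put

$$t_i=\mu_N(\Delta_i)^{-1/2}\sum_{q_j\in\Delta_i}\ell_j\theta_j.$$

These quantities are observed in independent standard noise and satisfy $\sum u_it_i^2\le1$. Estimate the part of the functional with $q_j<\eta$ without bias, which has variance at most $2S_N(1/\eta)$. Estimate the part with $q_j\ge1/\eta$ by zero, which has squared error at most $2\eta S_N(\eta)$.

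For a lower bound, set $\theta_j=t_i\ell_j\mu_N(\Delta_i)^{-1/2}/(1+\eta)$ when $q_j\in\Delta_i$, and set the other coordinates to zero. This is admissible whenever $\sum u_it_i^2\le1$. The subproblem amounts to observing the $t_i$ with noise of standard deviation $1+\eta$, and its functional is divided by $1+\eta$.

Together these give

$$\frac{r(\eta)}{1+\eta}\le\liminf r_N\le\limsup r_N\le r(\eta)+C_p\big(\eta^{\vartheta/2}+\eta^{(1-\vartheta)/2}\big).$$

The quantity $r(\eta)$ does not depend on the sequence of problems. Letting $\eta\to0$ proves the lemma. ∎

### 5.4 Proof of Theorem 2

Define $N$ by $N^{-2b}=\varepsilon^{2\alpha}w_1/(Lc_K)^2$. In the coordinates (3), the class $\mathcal W$ is the ellipsoid $\sum_{k\ge0}q_k|\theta_k|^2\le1$, where

$$q_k=\frac{\varepsilon^{2\alpha}w_k(1\vee k)^{2s}}{L^2|\widetilde K[k]|^2}\asymp\Big(\frac{1\vee k}N\Big)^{2b}.\tag{12}$$

The ratio of the two sides tends to one as $k\to\infty$, uniformly in $\varepsilon$.

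Fourier inversion gives $f(x)=\sqrt2LN^{1/2-s}\langle\theta,U_x\ell_N\rangle$. Here $(\ell_N)_0=O(N^{-a})$, and for $k\ge1$,

$$(\ell_N)_k=\frac{N^{s-1/2}\varepsilon^\alpha\sqrt{w_k}}{L\widetilde K[k]}=N^{-1/2}\Big(\frac kN\Big)^{a-1/2}\frac{c_K}{k^\nu\widetilde K[k]}.$$

The last factor tends to $e^{i\varphi}$.

The Cameron–Martin form of (3) is $\langle\Omega\theta,\theta\rangle$. Since $q_k\to\infty$, there is a basis which is orthonormal for this form and orthogonal for $\sum q_k|\theta_k|^2$. In that basis, estimating $\langle\theta,U_x\ell_N\rangle$ is a problem of the type in Lemma 3, with

$$S_N(\tau)=\sup\Big\{\langle\theta,U_x\ell_N\rangle^2:\ \langle\Omega\theta,\theta\rangle+\tau\sum q_k|\theta_k|^2\le1\Big\}.$$

Let $D_N$ be multiplication by $(1+\tau q_k)^{-1/2}$, and put

$$v_N=D_N\ell_N,\qquad W_N=I+D_N(\Omega-I)D_N.$$

The operators $W_N$ are uniformly bounded below, and

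$$S_N(\tau)=\langle W_N^{-1}U_xv_N,U_xv_N\rangle.$$

Since $0<a<b$, dominated convergence gives

$$v_N\rightsquigarrow v=e^{i\varphi}y^{a-1/2}(1+\tau y^{2b})^{-1/2},\qquad\|v\|^2=c_0\tau^{-a/b},$$

for a constant $c_0>0$.

**The periodic model and interior points.** In the periodic model $W_N=I$, so $S_N(\tau)\to\|v\|^2$. Lemma 3 gives $r^\circ_\varepsilon\sim CN^{1/2-s}$, which is the stated rate. In model (1) with $0<x<1$, Lemma 2(ii) gives $(W_N-I)U_xv_N\to0$. Hence $S_N(\tau)$ has the same limit, and $r_\varepsilon(x)\sim r_\varepsilon^\circ$.

**The seam.** Let $D$ be multiplication by $(1+\tau y^{2b})^{-1/2}$, and let $W=I+D(\Omega_\infty-I)D$. By Lemma 2(i), $u_N\rightsquigarrow u$ implies $W_Nu_N\rightsquigarrow Wu$. The argument used there for inverses gives $W_N^{-1}v_N\rightsquigarrow W^{-1}v$. Separating real and imaginary parts, we obtain

$$S_N(\tau)\to S_+\cos^2\varphi+S_-\sin^2\varphi,$$

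where, with the supremum taken over real $u$,

$$S_\pm=\sup\Big\{\Big(\int_0^\infty y^{a-1/2}u\,dy\Big)^2:\ \langle\Omega_\infty^\pm u,u\rangle+\tau\int_0^\infty y^{2b}u^2\,dy\le1\Big\}.$$

By the Paley–Wiener theorem, $\mathcal M$ maps the functions with $(1+y^b)u\in L^2$ bijectively onto the Hardy space of order two on the strip $0<\operatorname{Re}z<b$. Real $u$ correspond to $F=\mathcal Mu$ with $F(\bar z)=\overline{F(z)}$. Thus $S_\pm$ is the supremum of $F(a)^2$ subject to

$$\frac1{2\pi}\int m_\pm(t)|F(it)|^2dt+\frac\tau{2\pi}\int|F(b+it)|^2dt\le1.\tag{13}$$

When $m_\pm$ is replaced by $1$, this supremum is $\|v\|^2$.

We remove the weight by an outer function, as in Szegő's prediction theorem. Take the bounded harmonic function on the strip with boundary values $\frac12\log m_\pm(t)$ at $it$ and $0$ at $b+it$. It is even in $t$. It therefore equals $\log|O_\pm|$ for an analytic function $O_\pm$ which is positive on $(0,b)$.

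Both $O_\pm$ and $1/O_\pm$ are bounded. Multiplication by $O_\pm$ is thus a bijection from the set (13) onto the same set without the weight. Consequently

$$S_\pm=O_\pm(a)^{-2}\|v\|^2.$$

Poisson's formula for the strip identifies $O_\pm(a)^{-2}$ with $Q_\pm$ in (5). This factor does not depend on $\tau$, so Lemma 3 applies with $c=c_0(Q_+\cos^2\varphi+Q_-\sin^2\varphi)$. ∎

### 5.5 Proof of Theorem 3

**Variances.** Put $N=2^j$ and read $k$ modulo $N$. The error of $\widehat\beta_{j,k}$ is $n^{-\alpha/2}\langle\zeta,U_{k/N}u_j\rangle$, where

$$(u_j)_l=(2w_l/N)^{1/2}\,\overline{\widetilde\psi(l/N)}\big/\widetilde K[l],\qquad\|u_j\|=\sigma_j.$$

For fixed $k\in\mathbb Z$, we have $U_{k/N}u_j/\sigma_j\rightsquigarrow g_k/\|g_k\|$, where

$$g_k(y)=y^{\nu-d}e^{i\varphi+2\pi iky}\,\overline{\widetilde\psi(y)}.$$

By Lemma 2(i), $R_{j,k}\to R_k:=\langle\Sigma_\infty g_k,g_k\rangle/\|g_k\|^2$. By Lemma 2(ii), for every $\eta>0$ there is a $k_0$ such that

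$$|R_{j,k}-1|\le\eta\qquad\text{whenever }k_0\le k\le2^j-k_0.\tag{14}$$

Hence $R$ exists and equals $1\vee\sup_kR_k$. Theorem 1 gives $R\le1/(1-\kappa)$.

For the behaviour as $\alpha\to0$, note that

$$\|g_k\|^2R_k\ge\|\mathcal A_-\operatorname{Im}g_k\|^2=\frac{2\kappa}{\pi^2}\int_0^\infty x^{\alpha-1}I_k(x)^2\,dx,$$

where

$$I_k(x)=\int_0^\infty\frac{y^{1+d}\operatorname{Im}g_k(y)}{x^2+y^2}\,dy.$$

The function $I_k$ is continuous and does not depend on $\alpha$, and $\|g_k\|$ is bounded in $\alpha$. It therefore suffices to find one $k$ with $I_k(0)\ne0$. The numbers $2iI_k(0)$ are the Fourier coefficients of the 1-periodisation of

$$\operatorname{sgn}(y)\,|y|^{\nu-1}e^{i\varphi\operatorname{sgn}y}\,\overline{\widetilde\psi(y)}.$$

This periodisation is continuous. At $y=2/3$ exactly one of its terms is nonzero, so its Fourier coefficients cannot all vanish.

**Upper bound.** Let $\rho_0=\alpha s/(s+a)<\alpha$ be the first term in (6). We use the usual oracle decomposition (Donoho and Johnstone, 1994).

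Write $z=\widehat\beta_{j,k}-\beta_{j,k}$. The error after thresholding is always at most $|z|+\lambda_j$. If $|\beta_{j,k}|\le\eta\lambda_j$, its square is at most $\beta_{j,k}^2+z^21_{\{|z|\ge(1-\eta)\lambda_j\}}$. The risk of this coefficient is therefore at most

$$C_\eta\min(\beta_{j,k}^2,\lambda_j^2)+\lambda_j^2\,n^{-(1-\eta)^2\xi^2/(2R_{j,k})+o(1)},\tag{15}$$

uniformly in $j$ and $k$.

On $\mathcal W$ we have $\sum_k\beta_{j,k}^2\le C2^{-2js}$, and (4) gives $\lambda_j^2\asymp2^{-j}2^{2a(j-j_1)}$. The first terms in (15), the scaling coefficients and the levels above $j_1$ together contribute at most $n^{-\rho_0+o(1)}$.

For the second terms in (15), use

$$\sum_{j\le j_1}2^j\lambda_j^2\asymp1,\qquad\sum_{j\le j_1}\lambda_j^2\le n^{o(1)}\big(n^{-\alpha}+n^{-\alpha/(2a)}\big).$$

Apply the first bound to the indices in (14), where $R_{j,k}\le1+\eta$. Apply the second to the remaining indices, of which there are at most $2k_0$ per level. They have $R_{j,k}\le R+\eta$ except at finitely many levels, and those levels contribute at most $n^{-\alpha+o(1)}$. Letting $\eta\to0$ gives the upper bound.

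**Lower bound.** At $f=0$, level $j_1$ contributes

$$\sum_k\lambda_{j_1}^2n^{-\xi^2/(2R_{j_1,k})+o(1)}.$$

By (14) and the definition of $R$, this is at least $n^{-\xi^2/2+o(1)}$ and at least $n^{-\alpha/(2a)-\xi^2/(2R)+o(1)}$.

Next choose a level with $2^j$ of the order of a small multiple of $n^{\alpha/(2s+2a)}$. Set $\beta_{j,k}=n^{-\alpha/2}\sigma_j$ for every $k$ at this level, and set all other coefficients to zero. This signal lies in $\mathcal W$. Each of its coefficients is discarded with probability tending to one uniformly, so its risk is at least $cn^{-\rho_0}$.

In the periodic model, and for the corrected thresholds, the same argument applies with $R_{j,k}$ replaced by $1$ in the exponents. The third term of (6) then exceeds the second. ∎

### 5.6 Eigenvalue distribution

The next lemma is an analogue of the logarithmic eigenvalue count for truncated Hankel matrices in Widom (1966).

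**Lemma 4.** *Let $\omega_1,\dots,\omega_{2M+1}$ be the eigenvalues of the compression of $\Omega$ to the frequencies $k\le M$. Let $\Phi$ be locally Lipschitz on $(0,\infty)$, with $\Phi(1)=0$ and with one-sided derivatives at $1$. Then*

$$\frac1{\log M}\sum_i\Phi(\omega_i)\longrightarrow\frac1{2\pi}\int_{\mathbb R}\{\Phi(m_+(t))+\Phi(m_-(t))\}\,dt.$$

**Proof.** By Lemma 1(iii) and interlacing, replacing $\Omega$ by $1\oplus(\Sigma^+)^{-1}\oplus(\Sigma^-)^{-1}$ changes the sum by $O(1)$. Fix a sign and write

$$(\Sigma^\pm)^{-1}=I\pm T^*T,\qquad T=(I\mp AA^*)^{-1/2}A.$$

Let $\Pi$ be the projection onto $1\le k\le M$, and put $Z_M=\Pi T^*T\Pi$. By (9), its spectrum lies in $[0,\kappa]$. If $\mathbf 1_k$ is the $k$th unit vector, $k\le M$ and $j\ge1$, then

$$(Z_M^j)_{kk}=\langle(T\Pi T^*)^{j-1}T\mathbf 1_k,T\mathbf 1_k\rangle.$$

Use the scaling of Lemma 2 with $N=k$. The function

$$\sqrt k\,\Theta_kA\mathbf 1_k=(1-e^{-2\pi kx})^{1/2}\gamma(1,x)$$

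is dominated by $\gamma(1,x)$ and converges to it. In particular $k(Z_M^j)_{kk}$ is bounded.

Now let $k\to\infty$ and $M/k\to\infty$. By (11), both $\Theta_kAA^*\Theta_k^*$ and $\Theta_kA\Pi A^*\Theta_k^*$ converge strongly to $\mathcal{AA}^*$. By (10),

$$k(Z_M^j)_{kk}\to\big\langle(\mathcal{AA}^*)^{j-1}(I\mp\mathcal{AA}^*)^{-j}\gamma(1,\cdot),\gamma(1,\cdot)\big\rangle=\frac1{2\pi}\int\Big(\frac\kappa{\cosh\pi t}\Big)^jdt.$$

Summing with weights $1/k$ shows that $\operatorname{tr}Z_M^j/\log M$ has the same limit. To finish, approximate the continuous function $\Phi(1\pm x)/x$ uniformly on $[0,\kappa]$ by polynomials, and use $\operatorname{tr}Z_M=O(\log M)$. ∎

### 5.7 Proof of Theorem 4

Let $N\asymp\varepsilon^{-\alpha/b}$ be as in (12). We treat both deficiencies together, calling the first experiment the source and the second the target. The aim is to prove $1-\delta=N^{-\chi+o(1)}$, with $\chi=\chi_\pm$ as appropriate.

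Suppose that $\theta$ is supported on $k\le M$. In the eigenbasis of Lemma 4, the two models have sufficient statistics with laws $\mathcal N(\theta,\operatorname{diag}(1/\omega_i))$ and $\mathcal N(\theta,I)$. We compare them coordinatewise, as is standard for linear normal experiments (Hansen and Torgersen, 1974).

Call $i$ *bad* if the source has the larger variance in that coordinate. For $\delta(\mathcal E_\varepsilon,\mathcal E_\varepsilon^\circ)$ this means $\omega_i<1$, and we take the minus sign below. For the other deficiency it means $\omega_i>1$, and we take the plus sign.

**The Chernoff exponent.** Let $g_1$ and $g_0$ be the product densities of $\mathcal N(0,1/\omega_i)$ and $\mathcal N(0,1)$ over the bad indices. For $0\le u\le1$,

$$-\log\int g_1^ug_0^{1-u}=\sum_{i\text{ bad}}\Phi_u(\omega_i),\qquad\Phi_u(\omega)=\tfrac12\{\log(1-u+u\omega)-u\log\omega\}.$$

By Lemma 4 this equals $(\Lambda(u)+o(1))\log M$, where $\Lambda(u)=(2\pi)^{-1}\int\Phi_u(m_\pm(t))\,dt$.

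For $|y|<1/2$,

$$\int_{\mathbb R}\log\Big(1+\frac{\sin\pi y}{\cosh\pi t}\Big)dt=\pi(y-y^2).$$

This follows by differentiating in $y$ and using $\int\sin c/(\cosh\pi t+\cos c)\,dt=2c/\pi$ for $0<c<\pi$. The substitution $u\kappa=\sin\pi y$ now gives $\max\Lambda=\chi$. The function $\Lambda$ is smooth and strictly concave, and it vanishes at $0$ and $1$. Its maximum is therefore positive and is attained at some $u_*\in(0,1)$.

Following Chernoff (1952), consider the density proportional to $g_1^{u_*}g_0^{1-u_*}$. Since $\Lambda'(u_*)=0$, the exponential Chebyshev inequality shows that $\log(g_1/g_0)/\log M\to0$ in probability under this density. Also $\min(g_0,g_1)\ge g_1^{u_*}g_0^{1-u_*}e^{-|\log(g_1/g_0)|}$. Hence

$$\int\min(g_0,g_1)\ge M^{-\chi-o(1)}.\tag{16}$$

**Lower bound for $1-\delta$.** Take $M=\lceil N\rceil$ and construct a kernel $\mathcal K$ in three steps. Compute the sufficient statistic of the source for the submodel $k\le M$. In each direction that is not bad, add noise to match the variance of the target. Then generate target data from their conditional law given the sufficient statistic in that submodel.

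Let $P_\theta$ and $P'_\theta$ be the source and target laws, and let $\theta'$ be the part of $\theta$ with $k\le M$. By (16), every event $B$ satisfies

$$\mathcal KP_{\theta'}(B)+P'_{\theta'}(B^c)\ge N^{-\chi-o(1)}.$$

By (12), $\|\theta-\theta'\|\le C$ on $\mathcal W$. In either model, each moment of the likelihood ratio of $\theta'$ to $\theta$ is therefore uniformly bounded. For every $\eta\in(0,1)$, Hölder's inequality bounds the left side above by

$$C_\eta\{\mathcal KP_\theta(B)+P'_\theta(B^c)\}^{1-\eta}.$$

Take the infimum over $B$ and $\theta$, and then let $\eta\to0$. This gives $1-\delta\ge N^{-\chi-o(1)}$.

**Upper bound for $1-\delta$.** Take $M=\lfloor N^{1-\eta}\rfloor$ and keep only the bad directions with $|\omega_i-1|>\eta$. Lemma 4 gives $\sum|\omega_i-1|=O(\log M)$. Thus the kept directions span a space of dimension $D=O_\eta(\log N)$. By (12), the parameter set contains the ball of radius $\varrho=cN^{\eta b}$ in this space.

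Let $g$ and $g'$ be the source and target error densities on this space. Since $\Phi_u(\omega)\le C(\omega-1)^2$, the discarded directions contribute at most $C\eta\log M$ to $\sum\Phi_{u_*}(\omega_i)$. Hence

$$\int\min(g,g')\le M^{-\chi+C\eta+o(1)}.\tag{17}$$

The set $\mathcal C=\{g'>g\}$ is a centred ellipsoid, because the target has the smaller variance in every kept direction.

Let $\mathcal K$ be any kernel, and let $\widehat\theta$ be the sufficient statistic of the target computed from its output. Give $\theta$ the uniform distribution on the ball. For any value $x$ of the sufficient statistic of the source, and any value of $\widehat\theta$, Anderson's (1955) inequality gives

$$\int g(x-\theta)1_{\{\widehat\theta-\theta\in\mathcal C\}}\,d\theta\le\int_{\mathcal C}g.$$

Integrate this over $|x|\le\varrho+\log N$ and divide by the volume of the ball. The remaining values of $x$ have probability at most $e^{-c\log^2N}$. We obtain

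$$\mathbb P(\widehat\theta-\theta\in\mathcal C)\le\Big(1+\frac{\log N}{\varrho}\Big)^D\int_{\mathcal C}g+e^{-c\log^2N}.$$

The factor in front of the integral tends to one. Under the target, the same event has probability $1-\int_{\mathcal C^c}g'$ for every $\theta$ in the ball. Consequently

$$1-\delta\le(1+o(1))\int\min(g,g')+e^{-c\log^2N}.$$

Apply (17) and let $\eta\to0$. ∎
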